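\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CZ}{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cum}{Cum}
\DeclareMathOperator{\rep}{rep}
\allowdisplaybreaks

\title[The critical degree for random band matrices]{The critical degree in the central limit theorem for non-symmetric random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Y$ be an $n\times n$ periodic band matrix of bandwidth $b$, with real i.i.d.\ entries in the band. We ask how fast $k$ may grow if $\Tr Y^k$, centred and divided by its standard deviation, is to remain asymptotically Gaussian. For symmetric entry laws in Chatterjee's class $\mathcal L(c_1,c_2)$ and $(\log n)^{1+\delta}\le b\le n^{o(1)}$, the critical degree is $(b^2\log n)^{1/3}$, with constant exactly one. Below it the central limit theorem holds in total variation. Above it the standardized trace tends to zero in probability. For Gaussian entries and all $b\ge\log n$, the same dichotomy holds, up to constant factors, at $\min\{(b^2\log n)^{1/3},(n\log n)^{1/2}\}$.
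\end{abstract}
\maketitle

\section{Introduction}
The trace of $Y^k$ is the linear eigenvalue statistic of a matrix $Y$ with test function $z^k$. We study it for
\begin{equation}\label{model}
Y=\frac{1}{\sqrt{2b+1}}\,A\circ X,\qquad a_{uv}=\mathbf 1\{\min(|u-v|,n-|u-v|)\le b\},
\end{equation}
where $X$ is an $n\times n$ matrix of real i.i.d.\ entries, $\circ$ is the Hadamard product and $3\le 2b+1\le n$. Both the bandwidth $b$ and the degree $k$ may depend on $n$.

Fixed test functions are well understood. See \cite{AZ,LS,Shch} for symmetric band matrices, \cite{RS,NP} for full non-Hermitian matrices and \cite{Jana} for non-Hermitian band matrices. For Wigner matrices, Sinai and Soshnikov \cite{SS} allowed the degree to grow, and Chatterjee \cite{Ch} obtained total variation bounds for growing degree.

Adhikari, Jana and Saha \cite{AJS} applied Chatterjee's method to general variance profiles and kept track of the degree. For band matrices they state a central limit theorem for all $k=o(n^{1/10})$ and all $b\ge\log n$. This range does not involve $b$, which suggests the question treated here: \emph{what is the largest admissible degree, and how does it depend on the bandwidth?}

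The closest recent work known to us is that of Han \cite{Han} on the spectral radius for general profiles. He proves a central limit theorem for traces of degree of order $(\log n)^2$, for symmetric doubly stochastic profiles with polynomially small entries. He also proves a moment bound which, for Gaussian entries in \eqref{model}, gives $\E\|Y^t\|_F^2\le n\exp(t^2/(2b+1))$. We have found no result that locates the degree at which normality ends for a band matrix.

In this article we locate it. Theorem \ref{thm:sharp} gives the critical degree with its exact constant for narrow bands. Theorem \ref{thm:all} gives its order for all $b\ge\log n$ when the entries are Gaussian. One consequence is that the range stated in \cite{AJS} is too large for narrow bands and far from optimal for wide ones. We treat only monomials and the non-symmetric periodic model, and we do not determine the exact constant when $b$ is a fixed power of $n$.

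Section \ref{sec:main} states the theorems and Section \ref{sec:app} their consequences. The proofs are in Section \ref{sec:proof}. The Appendix contains the random walk estimates.

\subsection{Notations}
\begin{enumerate}[(i)]
\item Indices lie in the cycle $\Z_n$. We put $w=2b+1$ and $S=A/w$. Thus $S$ is the transition matrix of the walk whose steps are uniform on $\{-b,\dots,b\}$. The step variance is $D=b(b+1)/3$.
\item $Y_I$ is the principal submatrix on $I\subset\Z_n$. We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_F$ for the Frobenius norm.
\item $Z$ is a standard Gaussian variable and $d_{TV}$ is the total variation distance.
\item $c,C>0$ may change from line to line. They may depend on the entry law and on parameters declared fixed, but not on $n,b,k$.
\end{enumerate}

\section{Main results}\label{sec:main}
Put
\[
F_k=\Tr Y^k,\qquad \sigma_k^2=\var F_k,\qquad \CZ_k=\frac{F_k-\E F_k}{\sigma_k}.
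\]
As in \cite{Ch,AJS}, $\mathcal L(c_1,c_2)$ consists of the laws of $\Psi(Z)$ with $\Psi\in C^2$, $|\Psi'|\le c_1$ and $|\Psi''|\le c_2$. Throughout, \emph{the entries of $X$ have a fixed symmetric law of variance one in $\mathcal L(c_1,c_2)$}. Define
\[
k_c=(b^2\log n)^{1/3},\qquad k_*=\min\{k_c,(n\log n)^{1/2}\}.
\]

\begin{theorem}\label{thm:sharp}
For every $\delta\in(0,1)$ there is $\gamma>0$, depending on $\delta$ and the entry law, such that the following holds when $(\log n)^{1+\delta}\le b\le n^\gamma$.
\begin{enumerate}[(i)]
\item If $1\le k\le(1-\delta)k_c$, then $d_{TV}(\CZ_k,Z)\le n^{-\gamma}$ for all large $n$.
\item If $k\ge(1+\delta)k_c$, then $\CZ_k\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
Let the entries be standard Gaussian. There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}[(i)]
\item For $1\le k\le cb$,
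\[
d_{TV}(\CZ_k,Z)\le C\sqrt{\frac kn}\,\exp\Big(\frac{Ck^3}{b^2}+\frac{Ck^2}{n}\Big).
\]
In particular, if $b\ge\log n$ and $k\le ck_*$, then $d_{TV}(\CZ_k,Z)\le n^{-1/5}$ for all large $n$.
\item If $b\ge\log n$ and $k\ge Ck_*$, then $\CZ_k\to0$ in probability.
\end{enumerate}
\end{theorem}

Here is the idea behind Theorem \ref{thm:sharp}. The BEST theorem converts $\E\Tr Y^{2t}$ into a sum over walks of length $t$ that are rewarded for revisiting vertices. This use of the BEST theorem is taken from \cite{Han}. We show that for a narrow band the reward is governed by Brownian self-intersection local time, and that its size is $\exp(t^3/(2b^2))$.

Now let $x=k^3/b^2$. Up to small powers of $n$, the trace is a sum of $n$ independent terms with variance at least $e^{x/2}$ and $q$th absolute moment at most $e^{q^3x/16}$. The Lyapunov ratio is therefore at most about
\[
\exp\Big\{\frac{q-2}{2}\Big(\frac{q(q+2)}8x-\log n\Big)\Big\}.
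\]
If $x<\log n$, this is small for $q$ slightly above $2$, which gives normality. If $x>\log n$, it is small for $q$ slightly below $2$, which gives degeneracy. This last mechanism is familiar from the random energy model and from sums of random exponentials \cite{BKL,BBM}.

For wide bands we cannot afford to lose powers of $b$. Theorem \ref{thm:all} uses instead a diagram expansion of the fourth cumulant, in the spirit of \cite{FS,So}.

\section{Applications of Theorems \ref{thm:sharp} and \ref{thm:all}}\label{sec:app}

\begin{corollary}[Narrow bands]
Suppose that $\log b=o(\log n)$ and $b\ge(\log n)^{1+\delta_0}$ for some $\delta_0>0$. If $\limsup k/k_c<1$, then $d_{TV}(\CZ_k,Z)\to0$. If $\liminf k/k_c>1$, then $\CZ_k\to0$ in probability.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:sharp} with $\delta$ small.
\end{proof}

\begin{corollary}[Polynomial bands]
Let the entries be Gaussian, $b=n^{\beta+o(1)}$ with $0<\beta\le1$, and $k=n^{\alpha+o(1)}$. Then $d_{TV}(\CZ_k,Z)\to0$ if $\alpha<\min\{2\beta/3,1/2\}$, and $\CZ_k\to0$ in probability if $\alpha>\min\{2\beta/3,1/2\}$.
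\end{corollary}
\begin{proof}
We have $k_*=n^{\min\{2\beta/3,1/2\}+o(1)}$. Apply Theorem \ref{thm:all}.
\end{proof}

Thus the critical exponent stops depending on the bandwidth at $b=n^{3/4}$.

\begin{remark}
Corollary 6 of \cite{AJS}, in the version of January 2019, does not hold as stated. For Gaussian entries and $b=k=\lceil(\log n)^2\rceil$, its hypotheses are satisfied but $\CZ_k\to0$. For Gaussian entries and monomials, the range $k=o(n^{1/10})$ is valid if $b\ge n^{3/20}$. It is invalid if $\log n\le b\le n^{3/20-\varepsilon}$. The proof in \cite{AJS} drops a constant in the bound on $\|A\circ X\|$, and this constant is then raised to a power of order $k$. That step is harmless for fixed $k$.
\end{remark}

\section{Proofs of the theorems}\label{sec:proof}
\subsection{Preliminary lemmas}
We use four known results.

\begin{result}[BEST theorem \cite{BEST}]\label{res:best}
Let $m=(m_e)$ be the edge multiplicities of a connected directed multigraph with $t\ge1$ edges, in which each vertex $v$ has indegree and outdegree $d_v\ge1$. The number of closed walks $(\omega_0,\dots,\omega_t=\omega_0)$ with these multiplicities is
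\[
\mathcal N(m)=t\,\tau(m)\prod_v(d_v-1)!\Big/\prod_em_e!.
\]
Here $\tau(m)\ge1$ counts the spanning trees directed towards a fixed vertex, parallel edges being distinguished.
\end{result}

\begin{result}\label{res:bm}
Let $L_s(y)$ be the occupation density of Brownian motion started at $0$, with variance $D$ per unit time.
\begin{enumerate}[(i)]
\item (Kac's formula \cite{MR}.) Let $\zeta$ be an independent exponential time of rate $\lambda$, and let $g_\lambda(y)=(2\lambda D)^{-1/2}e^{-\sqrt{2\lambda/D}\,|y|}$. With $y_{\pi(0)}=0$,
\[
\E\prod_{a=1}^NL_\zeta(y_a)=\sum_{\pi\in\mathfrak S_N}\prod_{a=1}^Ng_\lambda(y_{\pi(a)}-y_{\pi(a-1)}).
\]
\item \cite{Man,CL} For $D=1$, we have $a^{-2}\log\E\exp(a\int L_1^2)\to1/6$ as $a\to\infty$.
\item \cite{Cs} For $D=1$, the variable $\sup_yL_1(y)$ has a sub-Gaussian tail.
\end{enumerate}
\end{result}

\begin{result}[{\cite[Section 5]{Ch}}]\label{res:stein}
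Let $F$ be a $C^1$ function of independent standard Gaussians $(Z_e)$, with polynomially bounded gradient and variance $\sigma^2>0$. Let $P_s$ be the Ornstein--Uhlenbeck semigroup, and put
\[
\Gamma_e=\partial_eF\int_0^\infty e^{-s}P_s(\partial_eF)\,ds,\qquad\Gamma=\sum_e\Gamma_e.
\]
Then $\E\Gamma=\sigma^2$ and $d_{TV}((F-\E F)/\sigma,Z)\le2\E|\Gamma-\sigma^2|/\sigma^2$.
\end{result}

\begin{result}[\cite{vBE}]\label{res:vbe}
If $U_i$ are independent and centred and $1\le q\le2$, then $\E|\sum U_i|^q\le2\sum\E|U_i|^q$.
\end{result}

Call a polynomial in the entries \emph{positive} if its coefficients are non-negative. The entries are symmetric, so positive polynomials have non-negative means and covariances; see the proof of \cite[Lemma 15]{AJS}. Hence deleting monomials from a positive polynomial cannot increase its second moment or its variance.

Consider a walk $\omega=(\omega_0,\dots,\omega_t)$. Let $s(\omega)=\prod_iS_{\omega_{i-1}\omega_i}$. Let $d_v$ be the number of its visits to $v$, and $m_e$ the number of times it uses the directed edge $e$. Set
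\begin{gather*}
\Phi=\prod_{v}(2d_v-1)!!,\qquad \Phi_3=\prod_{v:\,d_v\ge3}(2d_v-1)!!,\\
R=\prod_e\frac{\E X_{11}^{2m_e}}{(2m_e-1)!!},\qquad \rep=\sum_e(m_e-1)_+,
\end{gather*}
where $(-1)!!=1$. For a closed walk, $\Phi^\circ\le\Phi$ is defined like $\Phi$, but without counting the visit at time $t$. For Gaussian entries $R=1$. In general there is a constant $K_0$ such that
\begin{equation}\label{Rbounds}
R\le K_0^{\rep},\qquad R^{-1}\le3^{\rep}\Phi_3.
\end{equation}
The first bound holds because the entries are sub-Gaussian with variance one. For the second, use $\E X_{11}^{2m}\ge1$. The edges leaving a vertex $v$ satisfy $\prod(2m_e-1)!!\le(2d_v-1)!!$, and they have $m_e\le2$ if $d_v\le2$.

The first lemma follows the method of \cite{Han}, including the device of joining two walks.

\begin{lemma}\label{lem:half}
For $I\subset\Z_n$ and $t\ge1$,
\[
\E\Tr Y_I^{2t}=\sum_{\omega\text{ closed}}s(\omega)\Phi^\circ R,\qquad
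\E\rho(Y_I)^{2t}\le\E\|Y_I^t\|_F^2\le\sum_\omega s(\omega)\Phi R,
\]
where the sums run over walks of length $t$ in $I$.
\end{lemma}
\begin{proof}
Only closed walks with even multiplicities $2m$ contribute to the trace. If $m$ has $V$ vertices, then $\tau(2m)=2^{V-1}\tau(m)$. Also $(2j)!=2^jj!\,(2j-1)!!$ and $2(2j-1)!=2^j(j-1)!\,(2j-1)!!$. So Result \ref{res:best} gives
\begin{equation}\label{double}
\mathcal N(2m)=\mathcal N(m)\prod_v(2d_v-1)!!\Big/\prod_e(2m_e-1)!!,
\end{equation}
where $d_v$ is the outdegree in $m$. This proves the identity.

Next, $\E(Y_I^t)_{uv}^2$ is a sum over pairs of walks from $u$ to $v$ whose joint multiplicities are even, say $2m$. Form $m^+$ by adding a new vertex $*$ and edges $v\to*\to u$. Concatenation injects these pairs into the closed walks with multiplicities $2m^+$ that start at $*$. By rotation there are $\mathcal N(2m^+)/(t+2)$ such walks. Likewise, there are $\mathcal N(m^+)/(t+2)$ walks from $u$ to $v$ with multiplicities $m$. Apply \eqref{double} to $m^+$, whose outdegrees at the old vertices are the numbers of visits.
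\end{proof}

Write $\E_\omega$ for the expectation over the walk on $\Z$ with steps uniform on $\{-b,\dots,b\}$. The next lemma is the main upper bound.

\begin{lemma}\label{lem:vertex}
Fix $\eta>0$. Let $1\le\alpha\le2$ and $\Theta\ge1$. Suppose that non-negative weights satisfy
\[
W_0=W_1=1,\qquad W_2\le1+2\alpha,\qquad W_d\le d!\,\Theta^{d-2}\quad(3\le d\le T).
\]
If $\Theta T\le cb$, then the walk of length $T-1$ satisfies
\[
\E_\omega\prod_vW_{d_v}\le C\sqrt T\exp\Big((1+\eta)\frac{\alpha^2T^3}{2b^2}\Big).
\]
The constants $c,C$ depend only on $\eta$.
\end{lemma}
\begin{proof}
With $(d)_j$ the falling factorial, we have $W_d\le1+\alpha\sum_{j\ge2}\Theta^{j-2}(d)_j$. Expanding the product gives
\begin{equation}\label{expand}
\E_\omega\prod_vW_{d_v}\le1+\sum_{V\ge1}\frac{\alpha^V}{V!}\sum_{j_1,\dots,j_V\ge2}\Theta^{N-2V}Q(j).
\end{equation}
Here $N=\sum j_i$, and $Q(j)$ is the sum of $\E_\omega\prod_i(d_{v_i})_{j_i}$ over distinct $v_1,\dots,v_V\in\Z$. Only $N\le T$ contributes.

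By translation invariance, we may count the visits at times $1,\dots,T$ of a walk started at $0$. Let $y_1,\dots,y_N$ list each $v_i$ exactly $j_i$ times. Order the $N$ distinct times of the visits. Their gaps are positive and sum to at most $T$. So for $0<\lambda\le1$,
\[
Q(j)\le e^{\lambda T}\sum_{v_1,\dots,v_V}\sum_{\pi\in\mathfrak S_N}\prod_{a=1}^NG_\lambda(y_{\pi(a)}-y_{\pi(a-1)}),
\]
where $G_\lambda$ is the Green function of the Appendix. By \eqref{green}, we may replace $G_\lambda$ by $g_\lambda$, and the sums over the $v_i$ by integrals, at the cost of a factor $e^{CN\sqrt\lambda}$. Kac's formula then yields
\[
Q(j)\le e^{\lambda T+CN\sqrt\lambda}\,\E\prod_{i=1}^V\int L_\zeta^{j_i}.
\]
By Brownian scaling, the last product is homogeneous of degree $h=(N+V)/2$ in time. Take $\lambda=h/T$. Then $e^{\lambda T}\E\zeta^h=e^hh!\,h^{-h}T^h\le C\sqrt T\,T^h$, where $h!$ denotes the Gamma function at $h+1$. With $J=\int L_T^2$ and $M=\sup L_T$, we obtain
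\begin{equation}\label{Qbound}
Q(j)\le C\sqrt T\,e^{CN\sqrt{N/T}}\,\E[J^VM^{N-2V}].
\end{equation}

Insert \eqref{Qbound} in \eqref{expand}, set aside the factor $C\sqrt T$, and fix a small $\varepsilon>0$. Consider first the terms with $N\le\varepsilon^2T$, on the event $\Theta M\le\varepsilon$. The sum over each $j_i$ is geometric, so these terms contribute at most $\E\exp((1+C\varepsilon)\alpha J)$. The variable $J$ is distributed as $T^{3/2}D^{-1/2}$ times the variable in Result \ref{res:bm}(ii), and $6D\ge2b^2$. This gives the required bound if $\varepsilon$ is small.

For the remaining terms use $J\le TM$ and $T^V/V!\le e^T$. There are at most $2^T$ tuples $j$. So these terms contribute at most
\[
C_1^T\,\E\max_j\Big[(\Theta M)^{N-V}\,\mathbf 1\{N>\varepsilon^2T\text{ or }\Theta M>\varepsilon\}\Big],
\]
where $N/2\le N-V\le T$. Choose $\varepsilon_1\le\varepsilon$ with $C_1\varepsilon_1^{\varepsilon^2/2}\le1$. The event $\Theta M\le\varepsilon_1$ then contributes at most $1$. Its complement contributes at most $(C_1\Theta/\varepsilon_1)^T\E M^T$. By scaling and Result \ref{res:bm}(iii), $\E M^T\le(CT/b)^T$. So this contribution is also at most $1$ if $c$ is small.
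\end{proof}

\begin{lemma}\label{lem:upper}
Fix $\theta\in(0,1)$, $\eta>0$ and $K\ge1$. Let $b$ be large, $b\le n^{1/10}$ and $0\le t\le b^{1-\theta}$.
\begin{enumerate}[(a)]
\item For integer $t$, the walk of length $t$ satisfies
\[
\E_\omega[\Phi\,\Phi_3^{\theta/2}K^{\rep}]\le b^C\exp\Big((1+\eta)\frac{t^3}{2b^2}\Big).
\]
\item For real $t$ and $I\subset\Z_n$, we have $\E\rho(Y_I)^{2t}\le|I|\,b^C\exp((1+\eta)t^3/(2b^2))$.
\item For integer $t$, $1\le q\le3$ and $a_{vu}=1$,
\[
\E|(Y^t)_{uv}|^q\le b^C\exp\Big((1+\eta)\frac{q^3t^3}{16b^2}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Changing $t$ by a bounded amount changes $t^3/b^2$ by $o(1)$. We use this without further comment.

(a) Let $T=t+1$. Fix $p\in(1,2)$ with $p(1+\theta/2)\le1+\theta$, and let $p'$ be its conjugate exponent. Put $\beta=K^{p'}T/w=o(1)$ and $U=\sum_v(d_v-1)_+$.

A step from a vertex visited for the first time cannot repeat an edge. Any other step repeats an edge with conditional probability at most $T/w$, and there are at most $U$ such steps. Conditioning step by step gives $\E_\omega[K^{p'\rep}(1+\beta)^{-U}]\le1$. By H\"older's inequality,
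\[
\E_\omega[\Phi\,\Phi_3^{\theta/2}K^{\rep}]\le\Big(\E_\omega\big[(\Phi\,\Phi_3^{\theta/2})^p(1+\beta)^{(p-1)U}\big]\Big)^{1/p}.
\]
The integrand on the right is $\prod_vW_{d_v}$, with $W_2=3^p(1+\beta)^{p-1}$. For $3\le d\le T$ we have $d!\le2T^{d-2}$, so
\[
W_d\le2^d(2^dd!)^{1+\theta}\le d!\,(CT^\theta)^{d-2}.
\]
Since $T^{1+\theta}=o(b)$, Lemma \ref{lem:vertex} applies with $\Theta=CT^\theta$. We can make $\alpha$ as close to $1$ as we wish by taking $p$ close to $1$.

(b) Walks of length $\lceil t\rceil$ cannot wind around $\Z_n$, so they may be treated as walks on $\Z$. Combine Lemma \ref{lem:half}, \eqref{Rbounds} and (a), with $\theta/2$ in place of $\theta$. Jensen's inequality passes from $\lceil t\rceil$ to $t$.

(c) Let $I$ be the set of indices within distance $(t+1)b$ of $u$. Let $z$ be an independent uniform point of the unit circle. Let $Y'$ be $Y_I$ with $X_{vu}$ replaced by $X_{vu}+z$. The coefficient of $z$ in the polynomial $\Tr(Y')^{t+1}$ is $(t+1)w^{-1/2}(Y^t)_{uv}$. Cauchy's formula and Jensen's inequality give
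\[
\E|(Y^t)_{uv}|^q\le(\sqrt w\,|I|)^q\,\E\rho(Y')^{q(t+1)}.
\]
The modified entry is symmetric, and $\E|X_{vu}+z|^{2m}\le4^m\E X_{vu}^{2m}$. Hence the upper bound in Lemma \ref{lem:half} holds for $Y'$, with $R$ replaced by $4(4K_0)^{\rep}$. The proof of (b) therefore applies to $Y'$, with $q(t+1)/2$ in place of $t$.
\end{proof}

We turn to lower bounds. Let $\Xi=\operatorname{diag}(\xi_v)$, where the $\xi_v$ are independent squares of standard Gaussians. Since $\E\xi_v^d=(2d-1)!!$, Lemma \ref{lem:half} says that for Gaussian entries
\begin{equation}\label{dual}
\E\Tr Y_I^{2t}=\E\Tr H_I^t,\qquad H=\Xi^{1/2}S\,\Xi^{1/2}.
\end{equation}
The advantage is that $H$ is symmetric.

\begin{lemma}\label{lem:lower}
Fix $\eta,\theta\in(0,1)$. There are $c,C>0$ such that the following holds for even $t$ with $C\le t\le cb$.
\begin{enumerate}[(a)]
\item For Gaussian entries, $\E\Tr Y^{2t}\ge c\exp(t^2/(2n))$.
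\item For Gaussian entries, if $Cb^2/t\le n/2$, there is an interval $I$ with $|I|\le Cb^2/t$ and
\[
\E\Tr Y_I^{2t}\ge c\exp\Big((1-\eta)\frac{t^3}{2b^2}\Big).
\]
\item For general entries, if $t\le b^{1-\theta}$ and $b\le n^{1/10}$, the conclusion of (b) holds with $b^{-C}$ in place of the factor $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that the entries are Gaussian. Let $f\ge0$ be a unit vector supported in $I$, with $t\|f\|_\infty^2\le1/10$. We claim that
\begin{equation}\label{trial}
\E\Tr Y_I^{2t}\ge c\,\langle f,Sf\rangle^t\exp\big((1-Ct\|f\|_\infty^2)\,t(t-1)\|f\|_4^4\big).
\end{equation}
Let $\Lambda\ge0$ be the largest eigenvalue of $H_I$. As $t$ is even, \eqref{dual} is at least $\E\Lambda^t$. Put
\[
h_v=(t-1)f_v^2,\qquad\phi_v=(1-2h_v)f_v,\qquad Q=\prod_v\sqrt{1-2h_v}\,e^{h_v\xi_v}.
\]
Under the probability density $Q$, the $\xi_v$ are independent with means $(1-2h_v)^{-1}$. The Rayleigh inequality for the vector $\Xi^{1/2}\phi$ reads $\langle\Xi\phi,S\Xi\phi\rangle\le\Lambda\sum_v\phi_v^2\xi_v$. Multiply it by $Q$, take expectations, and apply H\"older's inequality with $t'=t/(t-1)$. This gives
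\[
\langle f,Sf\rangle\le\|\Lambda\|_t\sum_v\phi_v^2\|\xi_vQ\|_{t'}.
\]
By scaling the Gaussian integral,
\[
\|\xi_vQ\|_{t'}=\frac{\|Q\|_{t'}\|\xi_v\|_{t'}}{1-2t'h_v}\le\Big(1+\frac Ct\Big)\frac{\|Q\|_{t'}}{1-2h_v}.
\]
Moreover $\sum_v\phi_v^2/(1-2h_v)=1-2(t-1)\|f\|_4^4$. With $\psi(h)=-\frac12\log(1-2h)=h+h^2+\cdots$, we also have
\[
\log\|Q\|_{t'}=\sum_v\Big(\frac{\psi(t'h_v)}{t'}-\psi(h_v)\Big)\le(1+Ct\|f\|_\infty^2)(t-1)\|f\|_4^4.
\]
These estimates prove \eqref{trial}. Taking $f$ constant on $\Z_n$ gives (a).

For (b), note that $\varphi=2^{-1/2}\operatorname{sech}$ has $\|\varphi\|_2=1$ and $\|\varphi\|_4^4-\frac12\|\varphi'\|_2^2=\frac16$. Approximate it by a smooth non-negative unit vector $\varphi$ of compact support for which this difference is at least $(1-\eta/2)/6$. Let $f_v$ be proportional to $\varphi(vt/D)$. As $t\to\infty$ and $t/b\to0$, we have $t\|f\|_\infty^2\to0$, $\|f\|_4^4\sim(t/D)\|\varphi\|_4^4$, and
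\[
1-\langle f,Sf\rangle\le\frac D2\sum_v(f_{v+1}-f_v)^2\sim\frac{t^2}{2D}\|\varphi'\|_2^2.
\]
Since $6D\sim2b^2$, \eqref{trial} gives (b).

For (c), let $\Sigma(a)=\sum s(\omega)\Phi^\circ R^a$, summed over closed walks of length $t$ in $I$. We must bound $\Sigma(1)$ from below, and (b) bounds $\Sigma(0)$. By \eqref{Rbounds} and Lemma \ref{lem:upper}(a),
\[
\Sigma(-\theta/2)\le b^C\exp((1+\eta)t^3/(2b^2)).
\]
H\"older's inequality gives $\Sigma(1)\ge\Sigma(0)^{1+2/\theta}\,\Sigma(-\theta/2)^{-2/\theta}$. This is (c) with $(1+4/\theta)\eta$ in place of $\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{lemma}\label{lem:second}
Let $t,j\ge1$, and let $I\subset\Z_n$ have diameter at most $cb\sqrt j$.
\begin{enumerate}[(a)]
\item If $J$ contains all indices within distance $jb$ of $I$, then
\[
\E(\Tr Y_J^{t+j})^2\ge\frac{c}{b\sqrt j}\,\E\rho(Y_I)^{2t}.
\]
\item Let $j=t\le n$. Suppose that $a=a_n$ satisfies $at\ge\log n$, $\P(\rho(Y)>e^a)\to0$ and $\E\rho(Y_I)^{2t}\ge e^{8at}$. Then $\CZ_k\to0$ in probability for every sequence $k\ge2t$.
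\end{enumerate}
\end{lemma}
\begin{proof}
(a) By positivity,
\[
\E(\Tr Y_J^{t+j})^2\ge\sum_{u,v\in I}\E(Y_I^t)_{uv}^2\;\E(Y_J^j)_{vu}^2\ge\sum_{u,v\in I}\E(Y_I^t)_{uv}^2\,(S^j)_{vu}.
\]
Now use \eqref{heatlow} and $\|Y_I^t\|_F\ge\rho(Y_I)^t$.

(b) Apply (a) with $k-t\ge t$ in place of $t$ and $J=\Z_n$. By Jensen's inequality,
\[
\E F_k^2\ge cn^{-3/2}e^{8a(k-t)}\ge cn^{-3/2}e^{4ak}.
\]
With probability tending to one, $F_k^2\le n^2e^{2ak}$. Since $e^{2ak}\ge n^4$, the ratio $F_k/\|F_k\|_2$ tends to zero in probability. It is bounded in $L^2$, so it also tends to zero in $L^1$. Hence $\E F_k=o(\|F_k\|_2)$ and $\sigma_k\sim\|F_k\|_2$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Put $x=k^3/b^2$, $\theta=\delta/7$ and $\eta=\delta^2/12$. The lower bound on $b$ gives $k_c\le b^{1-\delta/6}$. So every fixed multiple of $k_c$ is at most $b^{1-\theta}$ for large $n$. We choose $\gamma$ last, so that each factor $b^C$ below is as small a power of $n$ as we need. In Steps 1--3 we assume $k\le21k_c$, so that $x=O(\log n)$.

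\emph{Step 1: the variance.} We show that
\begin{equation}\label{var}
\sigma_k^2\ge n^{1-\eta}e^{x/2}.
\end{equation}
Suppose first that $x\le\eta\log n$. Keep only the closed walks in $F_k$ whose first edge is used once. Their sum is centred, so $\sigma_k^2$ is at least their total weight $\sum s(\omega)$. The closed walks that repeat their first edge have weight zero if $k=1$. For $k\ge2$, summing over the time of the repetition bounds their weight by $kw^{-2}\Tr S^{k-2}$. This is $o(\Tr S^k)$ by \eqref{cycle}. Thus $\sigma_k^2\ge cn/(b\sqrt k)$, which gives \eqref{var}.

Now suppose that $x>\eta\log n$, and fix a small $\eta'>0$. Write $k=t+j$, with $t$ even and $\eta'k\le j\le\eta'k+2$. Take $I$ from Lemma \ref{lem:lower}(c), applied with $\eta'$. Since $x\to\infty$, we have $|I|=o(b\sqrt j)$. Let $J$ be the $jb$-neighbourhood of $I$, so that $|J|\le b^3$. We have $\Tr Y_I^{2t}\le|I|\rho(Y_I)^{2t}$, so Lemma \ref{lem:second}(a) gives
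\[
\E(\Tr Y_J^k)^2\ge b^{-C}e^{(1-5\eta')x/2}.
\]
By Lemma \ref{lem:upper}(b), $(\E\Tr Y_J^k)^2\le b^Ce^{x/4}$. This is at most half of the second moment if $\gamma$ is small. The cycle contains at least $n/b^4$ disjoint translates of $J$. Positivity therefore gives $\sigma_k^2\ge nb^{-C}e^{(1-5\eta')x/2}$. This proves \eqref{var} for small $\eta'$ and $\gamma$.

\emph{Step 2: the Lyapunov ratio.} Let $1\le q\le3$, $t\in\{k-1,k\}$ and $a_{vu}=1$. Lemma \ref{lem:upper}(c), with its parameter $\eta$ sufficiently small, gives $\E|(Y^t)_{uv}|^q\le n^\eta e^{q^3x/16}$. By \eqref{var},
\[
\Delta_q:=\frac{n^{1+\eta}e^{q^3x/16}}{\sigma_k^q}\le n^{3\eta}\exp\Big\{\frac{q-2}2\Big(\frac{q(q+2)}8x-\log n\Big)\Big\}.
\]
If $k\le(1-\delta)k_c$, take $q=2+\delta$ and use $(1+\frac\delta2)(1+\frac\delta4)(1-\delta)^3\le1-\delta$. If $k\ge(1+\delta)k_c$, take $q=2-\delta$ and use $(1-\frac\delta2)(1-\frac\delta4)(1+\delta)^3\ge1+\delta$. In both cases,
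\[
\Delta_q\le n^{3\eta-\delta^2/2}=n^{-\delta^2/4}.
\]

\emph{Step 3: the two regimes.} Let $k\le(1-\delta)k_c$ and $q=2+\delta$. Write $X_e=\Psi(Z_e)$ and apply Result \ref{res:stein}. For an edge $e=(u,v)$ of the band,
\[
\partial_eF_k=kw^{-1/2}\Psi'(Z_e)(Y^{k-1})_{vu}.
\]
Since $P_s$ is a contraction of $L^q$, we have $\|\Gamma_e\|_{q/2}\le\|\partial_eF_k\|_q^2$. The variable $\Gamma_e$ depends only on entries whose indices lie within distance $kb$ of $u$. Greedy colouring therefore splits the $nw$ variables $\Gamma_e$ into at most $b^C$ classes, each consisting of independent variables. Apply Result \ref{res:vbe} with exponent $q/2$ to each class. We get
\[
d_{TV}(\CZ_k,Z)\le2\sigma_k^{-2}\|\Gamma-\sigma_k^2\|_{q/2}\le b^C\Delta_q^{2/q}\le b^Cn^{-\delta^2/6}.
\]
This proves (i).

Let $(1+\delta)k_c\le k\le21k_c$ and $q=2-\delta$. Split the terms of $F_k=\sum_u(Y^k)_{uu}$ into classes in the same way. Result \ref{res:vbe} gives $\E|\CZ_k|^q\le b^C\Delta_q\to0$.

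\emph{Step 4: larger degrees.} Let $a=2\log n/k_c$. Lemma \ref{lem:upper}(b) gives $\E\rho(Y)^{2k_c}\le n^2$, so $\P(\rho(Y)>e^a)\le n^{-2}$. Take an even $t\in[10k_c,10k_c+2]$. Lemma \ref{lem:lower}(c), with $1/2$ in place of $\eta$, gives an interval of length $o(b\sqrt t)$ for which
\[
\E\rho(Y_I)^{2t}\ge b^{-C}n^{250}\ge e^{8at}.
\]
Lemma \ref{lem:second}(b) now covers all $k\ge21k_c$. This proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:all}}
The entries are now Gaussian. Put
\[
p=\frac1{b\sqrt k}+\frac1n,\qquad\mathcal E=\exp\Big(\frac{Ck^3}{b^2}+\frac{Ck^2}n\Big).
\]

\begin{lemma}\label{lem:cum}
If $1\le k\le cb$, then $\E F_k\le Cnk\,\mathcal E$, and the fourth cumulant satisfies $\cum_4(F_k)\le Cnk^3p^2\mathcal E$.
\end{lemma}
\begin{proof}
Let $r=1$ or $r=4$. Arrange $rk$ slots, one for each factor $Y$, in $r$ cycles of length $k$. Write $i^+$ for the successor of slot $i$. By Wick's formula, the $r$th cumulant is a sum over the pairings $\pi$ of the slots that connect all the cycles. Paired slots carry the same ordered pair of indices and contribute the corresponding entry of $S$.

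\emph{Reduction to diagrams.} Call $i$ \emph{terminal} if $\pi(i^+)\ne\pi(i)^+$. Then $i$ is terminal if and only if $\pi(i)$ is. A cycle without a terminal slot is mapped by $\pi$ onto a cycle. For $r=4$ this contradicts connectedness. For $r=1$ it means that $\pi$ is the half-turn, which contributes $\Tr S^{k/2}\le n$.

For every other pairing, cut the cycles after each terminal slot. Then $\pi$ matches the resulting segments in pairs, preserving the order of the slots. Suppose there are $N$ pairs, of lengths $\ell_e$, so that $N\le\sum\ell_e\le2k$. Summing over the interior indices of a pair gives an entry of $S^{\ell_e}$.

The $2N$ cut points carry two involutions without fixed points. One matches the ends of paired segments, and the other matches their starts. By the definition of terminal slots, they agree at no point. So their orbits have even size, at least $4$. The orbits are the remaining free indices, and their number is $V\le N/2$.

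We obtain a connected multigraph with $V$ vertices and $N$ edges, which we call the diagram. Sum over its indices along any spanning tree. By \eqref{cycle}, the value of $\pi$ is at most
\begin{equation}\label{value}
n\prod_{e\notin\text{tree}}C\Big(\frac1{b\sqrt{\ell_e}}+\frac1n\Big).
\end{equation}

\emph{Counting.} In each cycle, number the segments starting from the one that contains the first slot. Then $\pi$ is determined by the numbers $n_1,\dots,n_r$ of segments, the pairing of the segments, the lengths, and the position of each first slot in its segment. There are at most $(2N)^r$ choices for the $n_i$ and at most $k^r$ for the positions.

Let $G$ be an $N\times N$ matrix of independent standard Gaussians. Wick's formula expresses $\E\prod_i\Tr G^{n_i}$ as the sum of $N^V$ over all pairings of the segments. This expectation is at most $N^r\E\|G\|^{2N}\le(CN)^N$. Hence at most $C^NN^{N-V}$ pairings of the segments have $V$ vertices.

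\emph{The length constraints.} Let $r=4$. Let $\chi_e\in\Z^4$ record how many of the two segments of $e$ lie in each cycle. Then $\sum_e\ell_e\chi_e=(k,k,k,k)$. We select three edges with linearly independent vectors $\chi_e$. Their lengths are determined by the other lengths.

Call $e$ \emph{long} if $\ell_e\ge k/(2N)$. Every cycle contains a long segment. If the vectors of the long edges have rank at least $3$, we select three long edges. Otherwise, after relabelling the cycles, these vectors have the basis $(1,1,0,0)$, $(0,0,1,1)$. We then select two long edges giving this basis, and an edge $e_0$ that joins cycle $1$ or $2$ to cycle $3$ or $4$. Such an edge exists by connectedness, and it is not long.

If $e_0$ is not a loop of the diagram, choose the tree in \eqref{value} to contain it. If it is a loop, call the case \emph{exceptional}. In that case the four endpoints of its two segments lie in one orbit. They are distinct, because the segments lie in different cycles and are shorter than $k$. They cannot form the whole orbit, since the two involutions would then agree on it. So that orbit has size at least $6$, and $N-2V\ge1$. The edge $e_0$ then contributes at most $C/b$ to \eqref{value}.

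There are at most $N^3$ possible selections. For $r=1$ we select no edge.

\emph{Summation.} Put $\bar p=\sqrt N/(b\sqrt k)+1/n$. A selected long edge outside the tree contributes at most $C\bar p$. To sum over the unselected lengths, insert the factor $e^{2N}\prod e^{-N\ell_e/k}\ge1$ and sum freely. An unselected edge then contributes at most $Ck/N$ if it is in the tree, and at most $C\bar pk/N$ if it is not. There are $N-V+1$ edges outside the tree. For both values of $r$, the total for given $N$ and $V$ is thus at most
\[
C^Nk^rN^{N-V}n\Big(\frac kN\Big)^{N-r+1}\bar p^{\,N-V+1}\le C^Nnk\bar p\,\Big(\frac{k^2\bar p}N\Big)^V(k\bar p)^{N-2V}.
\]
In the exceptional case, one of the last $N-2V$ factors $k\bar p$ is replaced by $k/b$.

Now $k\bar p\le3k/b$ and $\bar p\le\sqrt N\,p$. Since $k\le cb$, the sum over $N-2V$ is geometric. Put $y=k^{3/2}/b$ and $z=k^2/n$. The remaining sum is at most
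\[
Cnkp\sum_{V\ge1}C^V\Big(\frac y{\sqrt V}+\frac zV\Big)^V\le Cnkp\,(y+z)\,e^{C(y^2+z)}.
\]
Since $y+z=k^2p$ and $p\le2$, both bounds follow.
\end{proof}

\emph{Proof of (i).} Expand $F_k-\E F_k$ in Wick monomials. All coefficients are non-negative. The terms of degree $k$, together with Result \ref{res:best} and \eqref{cycle}, give
\[
\sigma_k^2\ge\sum_m\mathcal N(m)^2\prod_em_e!\,S_e^{m_e}\ge k\Tr S^k\ge cknp.
\]
Take $\Gamma$ from Result \ref{res:stein}. The product formula for Wick monomials writes $\Gamma$ as a sum over pairs of monomials and non-empty partial matchings of their factors. Each matching carries an extra weight: its size divided by the degree of the second monomial. This weight is at most $1$.

Hence $\var\Gamma$ is a sum over complete matchings of four monomials, with extra weights at most $1$. In these matchings the first two monomials are linked, the last two are linked, and the two couples are linked to each other. All such matchings are connected, so $\var\Gamma\le\cum_4(F_k)$. Lemma \ref{lem:cum} now gives
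\[
d_{TV}(\CZ_k,Z)\le\frac{C(nk^3p^2\mathcal E)^{1/2}}{knp}\le C\sqrt{\frac kn}\,\mathcal E.
\]
If $b\ge\log n$, then $k_*\le b$. So the bound applies for $k\le ck_*$, where it is at most $n^{-1/5}$ if $c$ is small and $n$ is large.

\emph{Proof of (ii).} We verify the hypotheses of Lemma \ref{lem:second}(b). For even $t$, Lemma \ref{lem:half} gives
\[
\E\rho(Y)^{2t}\le\E\langle\Xi^{1/2}\mathbf 1,H^t\,\Xi^{1/2}\mathbf 1\rangle\le\E[\Tr\Xi\,\Tr H^t]=(n+2t)\,\E F_{2t}.
\]
The equality follows from \eqref{dual}, because $\Tr H^t$ is homogeneous of degree $2t$ in the $n$ underlying Gaussians. Take $t$ close to a small constant multiple of $k_*$. Lemma \ref{lem:cum} gives $\E\rho(Y)^{2t}\le n^C$. So $\P(\rho(Y)>e^a)\to0$ for $a=C_1\log n/k_*$, with an absolute constant $C_1\ge1$.

Let $c_0$ and $C_0\ge1$ be the constants of Lemma \ref{lem:lower} for $\eta=1/2$. Fix a large $L$, and take an even $t\in[Lk_*,Lk_*+2]$. Then
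\[
\max\{t^3/b^2,\,t^2/n\}\ge L^2\log n,\qquad e^{8at}\le n^{9C_1L}.
\]
There are three cases.

Suppose that $t\le c_0b$ and $C_0b^2/t\le n/2$. Then $t^3/b^2\ge L^2\log n$. Lemma \ref{lem:lower}(b) gives an interval of length $o(b\sqrt t)$ with $\E\rho(Y_I)^{2t}\ge cn^{L^2/4-1}$.

Suppose that $t\le c_0b$ and $C_0b^2/t>n/2$. Then $t^2/n\ge L^2\log n/(2C_0)$ and $n=o(b\sqrt t)$. Take $I=\Z_n$. Lemma \ref{lem:lower}(a) gives $\E\rho(Y)^{2t}\ge cn^{L^2/(4C_0)-1}$. In both of these cases the lower bound exceeds $e^{8at}$ if $L$ is large.

Finally, suppose that $t>c_0b$. Then $b\le Ck_*$. Also $a\le C_1$, since $k_*\ge\log n$. Replace $t$ by $L'b$ for a large integer $L'$, and let $I$ be a single index. Then $\E\rho(Y_I)^{2t}=(2t-1)!!/w^t\ge(cL')^t\ge e^{8at}$.

In each case $k_*\le t\le Ck_*$, and Lemma \ref{lem:second}(b) completes the proof.\qed

\section{Appendix}
Let $p_\ell$ be the $\ell$-step distribution of the walk on $\Z$. It is symmetric and unimodal. Mattner and Roos \cite{MaR} proved that
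\begin{equation}\label{heatup}
\max p_\ell\le(2\pi D\ell)^{-1/2}\quad(\ell\ne2),\qquad\max p_2=1/w.
\end{equation}
By \eqref{heatup}, the bound $\max p_\ell\le1/3$ and Chebyshev's inequality, the set $\{cb\sqrt\ell<|y|\le Cb\sqrt\ell\}$ has $p_\ell$-mass at least $1/4$. Unimodality then gives
\begin{equation}\label{heatlow}
p_\ell(y)\ge\frac c{b\sqrt\ell}\qquad(|y|\le cb\sqrt\ell).
\end{equation}
Summing over residue classes modulo $n$, and using unimodality again, we get
\begin{equation}\label{cycle}
\max_{u,v}(S^\ell)_{uv}\le C\Big(\frac1{b\sqrt\ell}+\frac1n\Big),\qquad\Tr S^\ell\ge cn\Big(\frac1{b\sqrt\ell}+\frac1n\Big).
\end{equation}

Let $G_\lambda=\sum_{\ell\ge1}e^{-\lambda\ell}p_\ell$. We claim that for $0<\lambda\le1$,
\begin{equation}\label{green}
G_\lambda(y)\le e^{C\sqrt\lambda}g_\lambda(y')\qquad(y\in\Z,\ |y-y'|\le1).
\end{equation}
By \eqref{heatup},
\[
\sup G_\lambda\le(2\lambda D)^{-1/2}+1/w\le e^{C\sqrt\lambda}(2\lambda D)^{-1/2}.
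\]
Put $\mu=\sqrt{2\lambda/D}$. The product formula for $\sinh$ gives
\[
\sum_yp_1(y)e^{\mu y}=\frac{\sinh(w\mu/2)}{w\sinh(\mu/2)}\le e^{D\mu^2/2}=e^\lambda.
\]
So $e^{\mu\omega_\ell-\lambda\ell}$ is a supermartingale. For $y>b$, stop the walk when it first reaches $[y-b,\infty)$. This happens strictly before any visit to $y$. The strong Markov property gives $G_\lambda(y)\le e^{-\mu(y-b)}\sup G_\lambda$. Since $G_\lambda$ is even and $\mu(b+1)\le C\sqrt\lambda$, \eqref{green} follows.

\end{document}
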